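# Faster Adaptive Sketched Federated Methods and Lower Bounds for Robust Composition Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust federated learning is a composition problem whose outer function may be nonsmooth. We study its communication complexity for smooth nonconvex losses, when each round delivers one aggregated gradient and two scalars per client. Standard methods need $\tilde O(\epsilon^{-3})$ rounds to find an $\epsilon$-stationary point. We propose a randomized method, AdaSPL, which shares one sketch of the clients' gradients among many iterations and corrects it with an adaptive matrix. It needs $\tilde O(\epsilon^{-22/9})$ rounds for every ambiguity set, with no dependence on the dimension and polylogarithmic dependence on the number of clients. We also prove that every randomized algorithm in this model needs $\Omega(\epsilon^{-26/11})$ rounds for the worst-client objective. Thus the optimal exponent lies between $2.36$ and $2.45$, and robustness costs polynomially more communication than averaging.

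## 1 Introduction

Composition optimization lets a federated system combine its clients' losses nonlinearly. We consider the problem

$$
\min_{x\in\mathbb R^d}F(x):=f\big(g^1(x),\dots,g^M(x)\big),\qquad f(u)=\max_{y\in\mathcal P}\{\langle y,u\rangle-\mathcal R(y)\}.\tag{1}
$$

Here $g^m$ is the smooth, possibly nonconvex loss of client $m$. The ambiguity set $\mathcal P$ is a nonempty closed convex subset of the probability simplex, and $\mathcal R$ is continuous and convex on $\mathcal P$. Two applications motivate (1).

**1). Compositional Robust Federated Learning.** A Kullback–Leibler penalty gives $F=\lambda\log\frac1M\sum_m e^{g^m/\lambda}$. Up to a monotone transformation, this is the robust objective of [1, 2] with an exponential outer function.

**2). Agnostic Federated Learning.** The full simplex with $\mathcal R=0$ gives the worst-client loss $\max_m g^m$ [4]. Smaller sets give conditional value at risk and divergence-constrained objectives.

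**Table 1.** Rounds needed to find an $\epsilon$-stationary point of (1) in the model of Section 3.2.

| Method or bound | Reference | Rounds |
|---|---|---|
| Smoothed prox-linear and minimax methods | [7, 9] | $\tilde O(\epsilon^{-3})$ |
| **AdaSPL** | Theorem 1 | $\tilde O(\epsilon^{-22/9})$ |
| **Lower bound, randomized algorithms** | Theorem 2 | $\Omega(\epsilon^{-26/11})$ |
| Lower bound for one smooth loss | [12] | $\Omega(\epsilon^{-2})$ |

Huang [1] proposed federated compositional methods with an adaptive matrix generated at the server, and reported $\tilde O(\epsilon^{-2})$ rounds. That bound grows with the curvature of the outer function, so it diverges as $\lambda\to0$. It is also the same with and without the adaptive matrix. This leads to the following question.

> **How much communication does robustness cost, and can an adaptive matrix provably reduce it?**

Our contributions are these.

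1. We propose an adaptive sketched prox-linear method (AdaSPL). Its matrix approximates the inner products between the clients' gradients.
2. We prove that it needs $\tilde O(\epsilon^{-22/9})$ rounds, uniformly over $\mathcal P$ and $\mathcal R$.
3. We prove a lower bound of $\Omega(\epsilon^{-26/11})$ against all randomized algorithms, with polynomially many clients and variables.

The two bounds do not match. They reduce the gap in the exponent from $1$ to $8/99$.

## 2 Related Works

### 2.1 Composition Optimization

Our outer loop is the prox-linear method [7], analyzed through the Moreau envelope as in [8]. Problem (1) is also a nonconvex-concave minimax problem. For that larger class, $\tilde O(\epsilon^{-3})$ first-order queries suffice [9], and the exponent $3$ is optimal for deterministic methods [10, 11].

### 2.2 Federated Optimization

Federated methods for smooth outer functions were developed in [1, 2, 3]. The worst-client objective was studied in [4, 5, 6]. These works account for local sampling noise. We isolate communication by letting clients evaluate their own losses and gradients exactly.

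### 2.3 Adaptive Matrices and Matrix Games

A prox-linear subproblem is a regularized matrix game. The closest work to ours is that of Karmarkar, O'Carroll and Sidford [13, 14], who solve one game with $\tilde O(\epsilon^{-2/3})$ matrix-vector products. Lower bounds for one game appear in [15, 16]. Solving $\epsilon^{-2}$ games separately at this rate would cost $\epsilon^{-8/3}$ rounds, and Theorem 1 improves on that count too.

We borrow two ideas from [13, 14]: learning the large directions of a matrix, and regularizing toward several earlier iterates. Sketched preconditioning of constrained problems is studied in [17]. Accurate solves [18] and randomly shifted rounding [19] are known ways to reuse random bits.

Our lower bound draws on hidden chains [12], pointer chasing [20], small-bias sets [21] and Gaussian conditioning [22].

## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $P_V$ for the orthogonal projection onto the span of $V$. Powers, maxima and inequalities of vectors are coordinatewise. The matrix $J(x)\in\mathbb R^{M\times d}$ has rows $\nabla g^m(x)^\top$. For nonnegative vectors, let

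$$
h(y,y')=\|\sqrt y-\sqrt{y'}\|^2,\qquad \mathrm{KL}(y\|y')=\sum_m\Big(y_m\log\frac{y_m}{y'_m}-y_m+y'_m\Big).
$$

The function $h$ is convex, and $h\le\mathrm{KL}$. On the simplex, $\|y-y'\|_1\le2\sqrt{h(y,y')}$. The letters $c,C$ denote absolute constants. The notation $\tilde O$ hides logarithms of $M$ and of the parameters $N,K$ below.

### 3.2 Communication Model

The server knows $f$. In one **round** it chooses $(x,v,y)\in\mathbb R^d\times\mathbb R^d\times\mathbb R^M$ and receives

$$
g(x),\qquad J(x)v,\qquad J(x)^\top y=\sum_m y_m\nabla g^m(x).
$$

It therefore receives $d+2M$ numbers, where collecting all gradients would take $dM$. The case $v=0$ is the usual first-order oracle for the minimax form of (1). The server may randomize, and its computation is not counted.

### 3.3 Stationarity

Suppose the losses are $L$-smooth. Then $F+\frac L2\|\cdot\|^2$ is convex. Define

$$
\hat x=\arg\min_{x'}\{F(x')+L\|x'-x\|^2\},\qquad \mathcal G(x)=2L\|x-\hat x\|,
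$$

and let $\hat F(x)$ be the minimum value. As in [7, 8, 9], $x$ is **$\epsilon$-stationary** if $\mathcal G(x)\le\epsilon$. In that case $\partial F(\hat x)$ contains a vector of norm at most $\epsilon$.

Given a gradient bound $C_g$ and an initial gap $\Delta$, put

$$
N=L\Delta/\epsilon^2,\qquad K=C_g/\epsilon.
$$

We assume $N,K\ge1$.

## 4 Adaptive Sketched Prox-Linear Algorithm

We measure $x$ in units of $\epsilon/(4L)$, and losses and penalties in units of $\epsilon^2/(4L)$. Then $\epsilon=1$, $L=1/4$, $C_g=K$ and $\Delta=4N$. Set

$$
T=\lceil32N\rceil,\quad s=\lceil K^{4/9}\rceil,\quad k=s^{3/2},\quad \Lambda=\log(2MKT).
$$

Let $S=2^q$ be the least power of two above $C_1s\Lambda^2$. Let $\delta=e^{-C_2\Lambda}$ and $n=\lceil C_3\Lambda(1+K^2/s^2)\rceil$. The absolute constants $C_1,C_2,C_3$ are chosen sufficiently large, in this order.

At $x_t$, with $J=J(x_t)$, we approximate the prox-linear step

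$$
z_t^*=\arg\min_z\{f(g(x_t)+Jz)+\tfrac12\|z\|^2\}.
$$

To do so, we minimize a sequence of functions $\Phi_i(y)=\frac12\|J^\top y\|^2+\psi_i(y)$ over $\mathcal P$, where

$$
\psi_i(y)=-s\langle Jz_{i-1},y\rangle+(s+1)\Big[\mathcal R(y)-\langle g(x_t),y\rangle+s\sum_{j=0}^q2^{-j}\mathrm{KL}(y\|\tilde y_{i-2^j})\Big].
$$

The server learns $\psi_i$ in one round.

**Algorithm 1: AdaSPL**

1. Draw $\Pi\in\mathbb R^{n\times d}$ with independent $\mathcal N(0,1/n)$ entries.
2. For $t=1,\dots,T$:
   - If $t=1$ or $\|x_t-x^{\rm a}\|>k$, set $x^{\rm a}=x_t$ and obtain the sketch $B=J(x^{\rm a})\Pi^\top$ in $n$ rounds.
   - Set $V=\{0\}\subset\mathbb R^n$, $z_0=0$, and $\tilde y_i=\mathbf 1/M$ for $i\le0$. Pick $\hat y_0\in\mathcal P$.
   - For $i=1,\dots,S$:
     - Compute $\hat y_i=\mathrm{Solve}(\psi_i,\hat y_{i-1})$.
     - Draw $U$ uniformly from $[0,1]$. Form $\tilde y_i$ by rounding each coordinate of $\hat y_i$ strictly upward to the grid $\delta(\mathbb Z+U)$.
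     - Set $z_i=(sz_{i-1}-J^\top\tilde y_i)/(s+1)$.
   - Set $x_{t+1}=x_t+\frac1S\sum_{i=1}^Sz_i$.
3. Output a uniformly random element of $\{x_1,\dots,x_T\}$.

Let $D=J\Pi^\top-B$ be the drift of the sketch. A product with $D$ or $D^\top$ costs one round. The **adaptive matrix** is $A=B+DP_V$, which the server stores. The subspace $V$ is shared by all calls to Solve within one outer iteration.

**Algorithm 2: Solve$(\psi,\bar y)$**

For $\varrho=1/s,2/s,4/s,\dots$:

1. Set $\mathcal P_\varrho=\{y\in\mathcal P:h(y,\bar y)\le\varrho\}$, $\beta=6s+2k\sqrt\varrho$ and $\lambda=s^2/(6\beta^2)$. Start at $y=\arg\min_{\mathcal P_\varrho}\psi$.
2. Repeat $\lceil2\lambda^{-1}\log(K^2/\delta^4)\rceil$ times:
   - *Adapt.* Let $W=\operatorname{diag}(\sqrt y)D(I-P_V)$. Use the power method to find a unit $v\perp V$ with $\|Wv\|\ge\|W\|/2$. If $\|Wv\|>s$, add $v$ to $V$ and redo this line. If $W=0$, move on.
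   - *Step.* Obtain $JJ^\top y$ in two rounds. Compute
   $$y'=\arg\min_{u\in\mathcal P_\varrho}\Big\{\langle JJ^\top y,u\rangle+\psi(u)+\lambda\big(\|A^\top(u-y)\|^2+\beta^2h(u,y)\big)\Big\},$$
   and replace $y$ by $(1-\lambda)y+\lambda y'$.
3. If $h(y,\bar y)\le\varrho/2$, return $y$.

## 5 Convergence Analysis

We first state the assumptions and three lemmas. The proofs are in the Appendix.

**Assumption 1.** Every $\nabla g^m$ is $L$-Lipschitz.

**Assumption 2.** $\|\nabla g^m(x)\|\le C_g$ for all $m$ and $x$.

**Assumption 3.** $F(x_1)-\inf F\le\Delta$.

The lemmas use the units of Section 4. The **ideal run** is Algorithm 1 with $\hat y_i$ replaced by the exact minimizer $y_i$ of $\Phi_i$. It does not depend on $\Pi$. Put $y_i=\mathbf 1/M$ for $i\le0$.

**Lemma 1.** Suppose that, for all $t$,

$$
\|x_{t+1}-x_t-z_t^*\|^2\le\|z_t^*\|^2/20+1/10.\tag{2}
$$

Then $\sum_t\mathcal G(x_t)^2\le T$, $\sum_t\|z_t^*\|^2\le12T$ and $\sum_t\|x_{t+1}-x_t\|\le5T$.

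**Lemma 2.** Each outer iteration of the ideal run satisfies (2), and

$$
\sum_{i=1}^Sh(y_i,y_{i-1})+\Big\|\max_{i\le S}y_i\Big\|_1=\tilde O(1+\|z_t^*\|^2).
$$

**Lemma 3.** Suppose that the power method always succeeds, that the rows of $D$ have norm at most $k$, and that

$$
\big|\|\Pi J^\top w\|-\|J^\top w\|\big|\le s\|w\|_1\quad\text{for all }w.\tag{3}
$$

Let $y^\star$ minimize $\Phi_i$ over $\mathcal P$, and put $\bar\varrho=1/s+h(y^\star,\bar y)$. Then Solve$(\psi_i,\bar y)$ takes $O(s\bar\varrho\Lambda)$ steps and returns $y$ with $h(y,y^\star)\le\delta^4$. Moreover, there is a vector $e\ge0$ with $\|e\|_1=O(\bar\varrho\Lambda)$ such that all its iterates are at most $2\bar y+e$.

### 5.1 Convergence Properties of AdaSPL

**Theorem 1.** Let Assumptions 1–3 hold. With probability at least $0.99$, AdaSPL uses

$$
\tilde O\big(NK^{4/9}+K^{10/9}\big)
$$

rounds, and its iterates satisfy $\frac1T\sum_{t=1}^T\mathcal G(x_t)^2\le\epsilon^2$.

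**Remark 1.** For fixed $L,C_g,\Delta$, this is $\tilde O(\epsilon^{-22/9})$. A sketch costs about $K^2/s^2$ rounds and lasts about $s^{3/2}$ outer iterations. Each outer iteration costs about $s$ further rounds. These costs balance at $s=K^{4/9}$.

### 5.2 Lower Bound for Randomized Algorithms

**Theorem 2.** There are absolute constants $c,C>0$ with the following property. Suppose $C\le N\le K^2$, and consider any randomized algorithm that uses at most $cNK^{4/11}$ rounds. Then there is an instance $F=\max_mg^m$ satisfying Assumptions 1–3, with $M,d\le K^C$, on which its output is $\epsilon$-stationary with probability at most $1/10$.

**Remark 2.** For $L=C_g=\Delta=1$, this is $\Omega(\epsilon^{-26/11})$. No linear-span restriction is imposed. The theorem concerns the model of Section 3.2, and does not cover protocols in which clients send other functions of their data.

**Remark 3.** In the hard instance, each unit of descent requires following a hidden chain of $s$ clients. Their gradients have size $k=s^{3/2}$, so smoothness allows them to be switched on and off within distance $k$. Each link is masked by $H$ gradients of size $k\sqrt H$, which hides it from $H$ matrix-vector products. Taking $H=ks$ and $k\sqrt H\asymp K$ gives $s\asymp K^{4/11}$.

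## 6 Conclusions

A reused sketch with an adaptive correction solves every problem of the form (1) in $\tilde O(\epsilon^{-22/9})$ rounds. For the worst-client objective, no randomized method in this model can use fewer than order $\epsilon^{-26/11}$ rounds. The exact exponent remains open.

## A Appendix

### A.1 Proofs for AdaSPL

We use two known facts.

**Fact 1** ([23], applied to the symmetric convex hull of the rows). Let $X$ be a fixed matrix with $M$ rows of norm at most $a$, and let $u\ge1$. With probability at least $1-2e^{-u^2}$, for all $w$,

$$
\big|\|\Pi X^\top w\|-\|X^\top w\|\big|\le Ca\big(\sqrt{\log 2M}+u\big)\|w\|_1/\sqrt n .
$$

**Fact 2** ([24]). Let $W\ne0$ have $n$ columns. With probability at least $1-\delta$, the randomly started power method finds a unit vector $v$ in the row space of $W$ with $\|Wv\|\ge\|W\|/2$. It uses $O(\log(n/\delta))$ products.

**Proof of Lemma 1.** Write $x=x_t$, $u=\hat x-x$, $z^*=z_t^*$ and $P(z)=f(g(x)+Jz)+\frac12\|z\|^2$. Since $f$ is $1$-Lipschitz in $\ell_\infty$, we have $|f(g(x)+Jz)-F(x+z)|\le\|z\|^2/8$. Strong convexity of $P$ and of the problem defining $\hat x$ gives

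$$
F(\hat x)+\tfrac58\|u\|^2\ge P(u)\ge F(x+z^*)+\tfrac38\|z^*\|^2+\tfrac12\|u-z^*\|^2,
$$

$$
F(x+z^*)+\tfrac14\|z^*\|^2\ge F(\hat x)+\tfrac14\|u\|^2+\tfrac18\|u-z^*\|^2 .
$$

Adding these yields $5\|u-z^*\|^2+\|z^*\|^2\le3\|u\|^2$. For $z=x_{t+1}-x$, condition (2) then gives

$$
\|u-z\|^2\le\tfrac54\|u-z^*\|^2+5\|z-z^*\|^2\le\tfrac34\|u\|^2+\tfrac12 .
$$

Hence

$$
\hat F(x_{t+1})\le F(\hat x)+\tfrac14\|u-z\|^2\le\hat F(x_t)-\tfrac1{16}\|u\|^2+\tfrac18 .
$$

Summing over $t$ gives $\sum_t\|u_t\|^2\le64N+2T\le4T$. The first two claims follow from $\mathcal G(x_t)=\|u_t\|/2$ and $\|z_t^*\|^2\le3\|u_t\|^2$. The third follows from (2) and the Cauchy–Schwarz inequality. ∎

**Proof of Lemma 2.** Let $(z^*,y^*)$ be a saddle point of

$$
\mathcal L(z,y)=\tfrac12\|z\|^2+\langle y,g(x_t)+Jz\rangle-\mathcal R(y).
$$

Put $z_i^\circ=(sz_{i-1}-J^\top y_i)/(s+1)$. Eliminating $z$ shows that $(z_i^\circ,y_i)$ is the saddle point of

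$$
\mathcal L(z,y)+\tfrac s2\|z-z_{i-1}\|^2-s\sum_j2^{-j}\mathrm{KL}(y\|\tilde y_{i-2^j}).
$$

The three-point inequalities for the two players give

$$
\begin{aligned}
\tfrac12\|z_i^\circ-z^*\|^2&\le\mathcal L(z_i^\circ,y^*)-\mathcal L(z^*,y_i)\\
&\le\tfrac s2\big(\|z_{i-1}-z^*\|^2-\|z_i^\circ-z^*\|^2\big)\\
&\quad+s\sum_j2^{-j}\big[\mathrm{KL}(y^*\|\tilde y_{i-2^j})-\mathrm{KL}(y^*\|y_i)-\mathrm{KL}(y_i\|\tilde y_{i-2^j})\big].
\end{aligned}
$$

We have $y_l\le\tilde y_l\le y_l+\delta\mathbf 1$, $\|z^*\|\le K$ and $\|z_i\|,\|z_i^\circ\|\le2K$. Rounding therefore has the following effects:

- $\mathrm{KL}(y^*\|\tilde y_l)\le\mathrm{KL}(y^*\|y_l)+M\delta$;
- $\mathrm{KL}(y_i\|\tilde y_l)\ge\frac12h(y_i,y_l)-M\delta$;
- $\big|\|z_i-z^*\|^2-\|z_i^\circ-z^*\|^2\big|\le6K^2M\delta$.

Sum over $i$ and divide by $s$. For lag $2^j$, telescoping leaves $2^j$ initial divergences, each at most $\log M$. The rounding errors total at most $1$ by the choice of $\delta$. With $E=\sum_{i,j}2^{-j}h(y_i,y_{i-2^j})$, we obtain

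$$
\frac1s\sum_{i=1}^S\|z_i-z^*\|^2+E\le\|z^*\|^2+2(q+1)\log M+2 .
$$

Jensen's inequality and the choice of $S$ give (2). The terms of $E$ with $j=0$ bound $\sum_ih(y_i,y_{i-1})$.

The maximum is bounded by a Rademacher–Menshov argument. Fix $m$ and let $a_i=\sqrt{y_{i,m}}-M^{-1/2}$, so that $a_i=0$ for $i\le0$. Define $\mu_j(i)=2^{-j}\sum_{l=0}^{2^j-1}a_{i-l}$. Then

$$
a_i=\mu_q(i)+\sum_{j<q}\big(\mu_j(i)-\mu_{j+1}(i)\big).
$$

The $j$th difference is half the average of $2^j$ increments $a_l-a_{l-2^j}$. For $i\le S$, the term $\mu_q(i)$ is such an average with $j=q$. Cauchy–Schwarz gives

$$
\max_ia_i^2\le(q+1)\sum_{j=0}^q2^{-j}\sum_{l=1}^S(a_l-a_{l-2^j})^2 .
$$

Summing over $m$ shows $\|\max_iy_i\|_1\le2+2(q+1)E$. ∎

**Proof of Lemma 3.** Drop the index $i$ and fix $\varrho$. After adaptation, $\|W\|\le2s$. For $u\in\mathcal P_\varrho$, put $a=\sqrt u-\sqrt y$. Then $u-y=2\sqrt y\,a+a^2$ coordinatewise, and $\|a\|^2=h(u,y)\le4\varrho$. Hence

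$$
\|(I-P_V)D^\top(u-y)\|\le4s\|a\|+k\|a\|^2\le(4s+2k\sqrt\varrho)\|a\| .
$$

Since $J\Pi^\top-A=D(I-P_V)$, this bound and (3) give

$$
\big|\|A^\top(u-y)\|-\|J^\top(u-y)\|\big|\le\beta\sqrt{h(u,y)} .
$$

Thus $\Gamma(u):=\|A^\top(u-y)\|^2+\beta^2h(u,y)$ satisfies

$$
\tfrac12\|J^\top(u-y)\|^2\le\Gamma(u)\le2\|J^\top(u-y)\|^2+3\beta^2h(u,y).\tag{4}
$$

*Contraction.* Let $y^\circ$ minimize $\Phi$ over $\mathcal P_\varrho$, and put $G=\Phi(y)-\Phi(y^\circ)$. Since $\psi(y)-s^2\sum_my_m\log y_m$ is convex,

$$
G\ge\tfrac12\|J^\top(y-y^\circ)\|^2+s^2h(y,y^\circ).
$$

By (4), $\Gamma(y^\circ)\le G/(2\lambda)$. Use the left side of (4) and the convexity of $\psi$, and then compare $y'$ with $y^\circ$:

$$
\begin{aligned}
\Phi((1-\lambda)y+\lambda y')-\Phi(y)&\le\lambda\big[\langle JJ^\top y,y'-y\rangle+\psi(y')-\psi(y)+\lambda\Gamma(y')\big]\\
&\le\lambda[-G+\lambda\Gamma(y^\circ)]\le-\lambda G/2 .
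\end{aligned}
$$

Initially $G\le K^2/2$. The last iterate therefore has $h(y,y^\circ)\le\delta^4$. This takes $O(s\varrho\Lambda)$ steps, because $1/\lambda=O(s\varrho)$.

*Termination.* If the stopping test passes, then $h(y^\circ,\bar y)<\varrho$, and convexity gives $y^\circ=y^\star$. The test does pass once $\varrho\ge4h(y^\star,\bar y)$. So the radii sum to $O(\bar\varrho)$.

*Domination.* For one radius, each iterate is a convex combination of the starting point and the points $y'$. Each $y'$ has weight at most $\lambda$. Every such point $u$ satisfies $u\le2\bar y+2(\sqrt u-\sqrt{\bar y})^2$, and the last vector has $\ell_1$ norm at most $2\varrho$. Let $e$ be the sum of these vectors over all radii, with weight $1$ for starting points and $\lambda$ for the others. Then $\|e\|_1=O(\bar\varrho\Lambda)$. ∎

**Proof of Theorem 1.** Consider three events.

1. At every iterate of the ideal run, (3) holds and the rows of $D$ have norm at most $k$. The ideal run is independent of $\Pi$, so Fact 1 applies to $J(x_t)$ and to $J(x_t)-J(x^{\rm a})$. Their rows have norms at most $K$ and $k/4$.
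2. Every coordinate of every ideal $y_i$ is farther than $2\delta^2$ from its rounding grid. This fails with probability at most $4MTS\delta$.
3. Every call to the power method succeeds. The number of calls is polynomial in $MKT$, since $\dim V\le n$ and Solve stops once $\varrho\ge4$. Fact 2 applies to each call.

By the choice of constants, all three hold with probability at least $0.99$. On this event, Lemma 3 and induction show that $\hat y_i$ and $y_i$ round to the same vector. The actual run therefore has the same $\tilde y_i$, $z_i$ and $x_t$ as the ideal run. Lemmas 1 and 2 give the stationarity bound.

Now fix $t$ and put $Z=1+\|z_t^*\|^2$. By Lemma 2, the values $\bar\varrho$ of the $S$ calls sum to $\tilde O(Z)$. By Lemma 3, these calls take $\tilde O(sZ)$ steps in total. All their iterates are bounded by

$$
\nu=2\max_{0\le i\le S}\hat y_i+\sum_ie_i,
$$

where $e_i$ is the vector from the $i$th call. Lemmas 2 and 3 give $\|\nu\|_1=\tilde O(Z)$.

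Let $D_m$ be the rows of $D$. The vectors added to $V$ are orthonormal, and each satisfies $s^2<\sum_m\nu_m\langle D_m,v\rangle^2$. By Bessel's inequality, there are at most $k^2\|\nu\|_1/s^2=\tilde O(sZ)$ of them.

Each step and each addition costs $O(\Lambda)$ rounds. By Lemma 1, the total over all $t$ is $\tilde O(sT)$. Lemma 1 also bounds the number of sketches by $1+5T/k$. Altogether the algorithm uses

$$
\tilde O(sT)+n(1+5T/k)=\tilde O\big(NK^{4/9}+K^{10/9}\big)
$$

rounds. ∎

### A.2 Proof of the Lower Bound

Parameters in this subsection are chosen afresh. Let $s$ be a sufficiently large perfect square, and set

$$
k=s^{3/2},\quad H=ks,\quad K_0=k\sqrt H=s^{11/4},\quad \eta=s^{-20},\quad p=s^{100},\quad Q=p^6 .
$$

Let $T$ be an integer with $1\le T\le K_0^2$.

#### A.2.1 Masks that look Gaussian

**Lemma 4.** There are vectors $\gamma_1,\dots,\gamma_P\in\mathbb R^p$, with $p\le P\le p^C$, such that the following hold.

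(a) $\|\gamma_j\|\le2\sqrt p$, and $|\langle\gamma_j,\gamma_l\rangle|\le p^{0.6}$ for $j\ne l$.

(b) Let $\kappa=\sqrt{(1-\eta^2)/H}$. Define the random **mask**

$$
\mathbf m=\kappa\sum_{l=1}^H\gamma_{j_l}+\eta\mathbf n,
$$

where the $j_l$ are uniform, $\mathbf n$ is standard Gaussian, and all are independent. Let $V\in\mathbb R^{p\times H}$ have orthonormal columns, and let $\|b\|\le2\sqrt H$. Then the density of $V^\top\mathbf m$ at $b$ is at least $(1-\eta)\varphi(b)$, where $\varphi$ is the standard Gaussian density on $\mathbb R^H$.

*Proof.* Draw the $\gamma_j$ as independent standard Gaussians. Then (a) holds with probability $1-o(1)$. Put $\delta=\eta^2/(4H)$ and $A=2e^8/\delta$, and define

$$
\mu(u,v)=\frac1P\sum_j\min\{e^{\langle u,\gamma_j\rangle},A\}\,e^{\mathrm i\langle v,\gamma_j\rangle},\qquad \mu_0(u,v)=e^{(u+\mathrm iv)^\top(u+\mathrm iv)/2}.
$$

For $\|u\|\le2$, truncation changes the mean by at most $\mathbb Ee^{2\langle u,\gamma_1\rangle}/A\le\delta/2$. Each summand is bounded by $A$ and is $2A\|\gamma_j\|$-Lipschitz. Apply Hoeffding's inequality on a net of size $e^{O(p\log p)}$. For a suitable polynomial $P$, we can then fix vectors satisfying (a) and

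$$
|\mu(u,v)-\mu_0(u,v)|\le\delta\qquad\text{whenever }\|u\|\le2,\ \|v\|\le10/\eta^2.\tag{5}
$$

Fix $V$ and $b$, and set $u=\kappa Vb$. Multiply the probability of index $j$ by $\min\{1,Ae^{-\langle u,\gamma_j\rangle}\}$. This only lowers the density of $V^\top\mathbf m$. By Fourier inversion after exponential tilting, the lowered density at $b$ is

$$
(2\pi)^{-H}\int_{\mathbb R^H}e^{-(b+\mathrm i\theta)^\top b}\,\mu(u,\kappa V\theta)^H\,e^{\eta^2(b+\mathrm i\theta)^\top(b+\mathrm i\theta)/2}\,d\theta .
$$

With $\mu_0$ in place of $\mu$, this integral equals $\varphi(b)$. We bound the difference, divided by $\varphi(b)$.

On $\kappa\|\theta\|\le10/\eta^2$, use (5) in the form $|\mu^H-\mu_0^H|\le\sum_{l\ge1}\binom Hl\delta^l|\mu_0|^{H-l}$. Integrating the resulting Gaussians bounds this region's contribution by

$$
\sum_{l=1}^H\binom Hl\delta^l(1-l\kappa^2)^{-H/2}\le(1+\delta/\eta)^H-1\le\eta/2 .
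$$

Here we used $1-l\kappa^2=(1-l/H)+(l/H)\eta^2\ge\eta^{2l/H}$.

Elsewhere, $|\mu|\le\mu(u,0)\le(1+\delta)e^{\|u\|^2/2}$ and $|\mu_0|\le e^{\|u\|^2/2}$. That region contributes at most $3e^{-25H/\eta^2}(\sqrt2/\eta)^H\le\eta/2$. ∎

The vectors $\gamma_j$ are now fixed and public. For a unit vector $\omega\in\mathbb R^{2Q}$, a matrix **planted at $\omega$** is

$$
G=(I-\omega\omega^\top)G^0+\omega\mathbf m^\top,
$$

where $G^0\in\mathbb R^{2Q\times p}$ is standard Gaussian and independent of $\mathbf m$. A *right query* returns $Gv$, and a *left query* returns $y^\top G$. A set of left queries is **light** if the projection of $\omega$ onto their span has norm at most $p^{-2}$.

**Lemma 5.** Fix $\omega$. An adaptive procedure makes at most $H$ queries of each kind, and stops before any left query that would violate lightness. Its transcripts for a planted matrix and for a standard Gaussian matrix are within $4\eta$ in total variation.

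*Proof.* In both cases $G=(I-\omega\omega^\top)G^0+\omega u^\top$, where $u$ is either a mask or a standard Gaussian vector. We may assume that the queries of each kind are orthonormal. Let $V$ and $Y$ hold the past right and left queries. Put $a=Y^\top\omega$ and $Y'=(I-\omega\omega^\top)Y$.

Given $u$ and the past, Gaussian conditioning shows that $G(I-P_V)$ has the law of

$$
\Big[\omega u^\top+Y'(I-aa^\top)^{-1}(Y^\top G-au^\top)+(I-\omega\omega^\top-P_{Y'})G'\Big](I-P_V).
$$

Here $G'$ is a fresh Gaussian matrix, and $Y^\top G$ is already known.

The answer to a new right query $v$ therefore depends on $u$ only through $\langle u,v\rangle$. For a new left query $y$, the unknown part of the answer is isotropic Gaussian on $V^\perp$, with variance

$$
1-\frac{\langle y,\omega\rangle^2}{1-\|a\|^2}\ge\frac12 .
$$

Its mean depends on $u$ only through the term $\frac{\langle y,\omega\rangle}{1-\|a\|^2}u^\top(I-P_V)$. By lightness, deleting this term changes the answer by at most $2\|u\|p^{-2}$ in total variation. Since $\mathbb E\|u\|\le3\sqrt{Hp}$, all deletions together cost at most $\eta$ under either law of $u$.

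The modified process accesses $u$ only by adaptive orthonormal linear measurements. Pad their number to $H$ and fix all other randomness. An outcome sequence $b$ determines the measurement matrix $V(b)$. Its density is the density of $V(b)^\top u$ at $b$, with $V(b)$ held fixed. By Lemma 4, the two outcome laws are within $\eta+\Pr(\chi_H^2>4H)\le2\eta$. ∎

#### A.2.2 A hidden chain

A **gadget** has variables $\zeta=(w,\xi_1,\dots,\xi_s,w')$, with $w,w'\in\mathbb R^Q$ and $\xi_i\in\mathbb R^p$. Draw independent uniform indices $a_0,\dots,a_s\in\{1,\dots,Q\}$.

Given these indices, draw independent **links** $G_1,\dots,G_s$, where $G_i$ is planted at $\omega_i=(e_{a_{i-1}},-e_{a_i})/\sqrt2$. Let $G_i^-$ and $G_i^+$ be its upper and lower halves. Row $a_{i-1}$ of $G_i^-$ is $(\pi_i+\mathbf m_i)/\sqrt2$, and row $a_i$ of $G_i^+$ is $(\pi_i-\mathbf m_i)/\sqrt2$. The vector $\pi_i$ is standard Gaussian, and is independent of the mask and of all other rows.

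Define vectors in $\mathbb R^Q$ by

$$
\mathrm{out}_0=\frac w{\sqrt s},\qquad \mathrm{in}_i=\frac{G_i^-\xi_i}{\sqrt p},\qquad \mathrm{out}_i=\frac{G_i^+\xi_i}{\sqrt p},\qquad \mathrm{in}_{s+1}=\frac{w'}{\sqrt s}.
$$

The gadget has two kinds of linear forms.

- The **link forms** are the coordinates of $3k(\mathrm{out}_l-\mathrm{in}_{l+1})$, for $0\le l\le s$.
- The **mask forms** are $3K_0\langle\gamma_j,\xi_i\rangle/\sqrt p$, for all $i$ and $j$. These are public.

Let $\Psi(\zeta)$ be the largest absolute value of all these forms.

**Lemma 6.** With probability at least $1-\eta$, the following hold.

(a) Link forms have norm $O(k)$, and mask forms have norm $O(K_0)$.

(b) $|w_{a_0}-w'_{a_s}|\le\Psi(\zeta)+3\eta s\|\zeta\|$ for all $\zeta$.

(c) Some $\zeta^\dagger$ has $w_{a_0}=1$, $\|\zeta^\dagger\|\le3$ and $\Psi(\zeta^\dagger)\le\eta$.

*Proof.* Except with probability $sH^2/P$, no mask repeats an index. Gaussian tail bounds give the following, except with probability $e^{-p^{\Omega(1)}}$:

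- all Gaussian vectors involved have norm at most $2\sqrt p$;
- $\|\pi_i\|^2=p+O(p^{0.6})$;
- $|\langle\pi_i,u\rangle|\le p^{0.1}\|u\|$ when $u$ is $\mathbf m_i$, any $\gamma_j$, or an unplanted row.

Lemma 4(a) then gives $\|\mathbf m_i\|\le3\sqrt p$. This proves (a).

For (b), telescoping along the hidden indices gives

$$
\sum_{l=0}^s(\mathrm{out}_l-\mathrm{in}_{l+1})_{a_l}=\frac{w_{a_0}-w'_{a_s}}{\sqrt s}-\sqrt{\frac2p}\sum_{i=1}^s\langle\mathbf m_i,\xi_i\rangle .
$$

Each term on the left is at most $\Psi/(3k)$ in absolute value. Since $K_0=k\sqrt H$, the definition of a mask gives

$$
|\langle\mathbf m_i,\xi_i\rangle|/\sqrt p\le\Psi/(3k)+2\eta\|\xi_i\| .
$$

Substituting $k=s^{3/2}$ proves (b).

For (c), take $w=e_{a_0}$, $w'=e_{a_s}$ and $\xi_i=\sqrt{2/(sp)}\,\pi_i$. Then $\|\zeta^\dagger\|^2=4+o(1)$. Both $\mathrm{out}_l$ and $\mathrm{in}_{l+1}$ are within $O(p^{-0.4})$ of $e_{a_l}/\sqrt s$ in $\ell_\infty$. Every form is therefore $O(K_0p^{-0.4})$, which is at most $\eta$. ∎

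#### A.2.3 The hard instance

Take $T$ independent gadgets, with joint variable $\zeta=(\zeta_1,\dots,\zeta_T)$. Add a clock $\tau\in\mathbb R$ and keys $z_1,\dots,z_T\in\mathbb R^Q$. Draw independent uniform indices $b_j$, and put $r_j=\|z_j-9e_{b_j}\|$. Solving gadget $j$ will reveal key $j$, which lets the clock advance to the next gadget.

Fix the following functions, independently of all parameters.

- $\chi:\mathbb R\to[0,1]$ is smooth, even and nonincreasing on $[0,\infty)$. It equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$.
- For $b\in\{2,40\}$, $W_b$ is smooth, nonpositive and nondecreasing. It is constant on $[0,\frac12]$ and zero on $[2b,\infty)$, and $W_b'\ge1$ on $[1,b]$.
- $\Upsilon$ is smooth and convex, is zero on $[0,10]$, and has slope $1$ on $[11,\infty)$.
- $\vartheta$ is the convolution of $\mathbf 1_{[0,1]}$ with a smooth probability density on $[-\frac18,\frac18]$. Thus $\sum_{j\in\mathbb Z}\vartheta(t-j)=1$.
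- $\Omega(t)=\int_0^t\min\{u,3\}\,du$.
- $\rho_a(\zeta)=a\,\rho(\|\zeta\|/a)\,\zeta/\|\zeta\|$. Here $\rho$ is smooth, $\rho(t)=t$ on $[0,1]$, $0\le\rho'\le1$, and $\rho$ is constant on $[2,\infty)$.

The map $\rho_a$ is $1$-Lipschitz and bounded by $2a$. It is the identity on the ball of radius $a$.

Put $\alpha_j=\chi(r_j)$ for $1\le j\le T$, with $\alpha_j=1$ for $j\le0$ and $\alpha_j=0$ for $j>T$. Let $X_j$ and $X_j'$ be the coordinates of $\rho_3(\zeta)$ that correspond to $w_{a_0}$ and $w'_{a_s}$ in gadget $j$. Define

$$
\ell_j=\alpha_{j-1}\Big[-6-X_j+\beta\big(1-\chi(40X_j')\big)W_{40}(r_j)\Big]+\alpha_jW_{40}(r_{j-1}),
$$

omitting the last term when $j=1$. The constant $\beta>0$ is chosen so that $40\beta\|\chi'\|_\infty\|W_{40}\|_\infty\le0.01$. With a large constant $C_*$, let

$$
\begin{aligned}
\phi={}&\Omega(\|\zeta\|)+\sum_{j=1}^T\big[\Upsilon(\|z_j\|)+W_2(r_j)+\chi(8(\tau-j))\,\ell_j\big]\\
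&+C_*\int_0^\tau\sum_{j\in\mathbb Z}(1-2\alpha_j)\vartheta(t-j)\,dt .
\end{aligned}
$$

Each form $\lambda$ of gadget $j$, viewed as a form on all of $\zeta$, gives two clients:

$$
\phi\pm\lambda(\zeta)\quad\text{for a mask form},\qquad \phi\pm\chi\big(2(\tau-j)/k\big)\,\lambda(\rho_k(\zeta))\quad\text{for a link form}.
$$

Let $F$ be the maximum of all these losses. The starting point is $0$.

**Lemma 7.** Suppose every gadget satisfies Lemma 6. There are absolute constants $C_0\ge1$ and $\epsilon_0\in(0,1)$ such that the following hold.

(a) Every loss is $C_0K_0$-Lipschitz and $C_0$-smooth, and $F(0)-\inf F\le C_0T$.

(b) If $\partial F(x)$ contains a vector of norm at most $\epsilon_0$, then $r_T<1$.

*Proof.* (a) At any clock value, at most one $\ell_j$ contributes, and it has bounded value and derivatives. The rest of $\phi$ has a block-diagonal Hessian in $(\zeta,z_1,\dots,z_T)$, with bounded blocks. At most two keys have a mixed derivative with the clock. So $\phi$ is $O(1)$-smooth, and its gradient has norm $O(\sqrt T)=O(K_0)$.

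A link term is $k^2$ times a function of $(\tau/k,\zeta/k)$ with bounded first and second derivatives. Mask terms are linear. Finally, $F(0)=0$ and $F\ge\phi\ge-O(T)$.

(b) Take $\epsilon_0<\min\{\beta,0.01\}$. Every subgradient of $F$ is a convex combination of the gradients of the maximal losses. We examine the variables in turn.

*Keys.* Every term that contains $r_j$ is nondecreasing in $r_j$. In the unit direction away from $9e_{b_j}$, the derivative of $\Upsilon(\|z_j\|)$ is nonnegative. When $r_j\ge40$, it is at least $(r_j-9)/(r_j+9)>1/2$. Also $W_2'\ge1$ on $[1,2]$. Hence $r_j<40$ and $r_j\notin[1,2]$. In particular, every $\alpha_j$ is $0$ or $1$.

*Size of $\zeta$.* Both signs of each form occur. So a maximal form term is nonnegative, and its radial derivative in $\zeta$ is nonnegative. The $\zeta$-gradient of $\ell_j$ has norm at most $1.01$. Therefore $\min\{\|\zeta\|,3\}\le1.02$. It follows that $\rho_3$ and $\rho_k$ are the identity near $\zeta$.

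*Clock.* All terms except the integral now contribute $O(1)$ to the $\tau$-derivative, with a constant independent of $C_*$. The integral contributes $\pm C_*$ unless

$$
|\tau-j|\le\tfrac18\quad\text{and}\quad\alpha_{j-1}\ne\alpha_j
$$

for some $j$. For large $C_*$, such a $j$ must exist.

If $(\alpha_{j-1},\alpha_j)=(0,1)$, the last term of $\ell_j$ has derivative at least $1$ in $r_{j-1}$. This is impossible, so $(\alpha_{j-1},\alpha_j)=(1,0)$.

*The active gadget.* Suppose $j\le T$. For this $\tau$, the maximum of the form terms agrees near $\zeta$ with a seminorm $\Psi_\tau$. It dominates the seminorm $\Psi$ of gadget $j$, and equals it on vectors supported in that gadget. Let $e$ be the coordinate vector of $X_j$. Stationarity in $\zeta$ gives

$$
\|\zeta-e+u\|\le0.02\qquad\text{for some }u\in\partial\Psi_\tau(\zeta).
$$

Pair this vector with $\zeta^\dagger$ from Lemma 6(c). We get $\langle\zeta,\zeta^\dagger\rangle\ge1-\eta-0.06$, so $\|\zeta\|\ge0.3$. Pair it instead with $\zeta$, and use Lemma 6(b):

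$$
\|\zeta\|^2-0.02\|\zeta\|\le X_j-\Psi_\tau(\zeta)\le X_j'+3\eta s\|\zeta\| .
$$

Thus $X_j'>1/20$, and $\chi(40X_j')=0$. The derivative in $r_j$ is then at least $\beta>\epsilon_0$, a contradiction. So $j=T+1$, which gives $\alpha_T=1$ and $r_T<1$. ∎

#### A.2.4 Counting rounds

A query **hits** key $j$ if $r_j\le4$. It **touches** gadget $j$ if $|\tau-j|<k$. The link terms of a touched gadget can be answered with two right queries and one left query per link. Those of an untouched gadget vanish, together with their gradients.

**Lemma 8.** An algorithm with $R\le sT/6$ rounds hits key $T$ with probability $o(1)$ as $s\to\infty$.

*Proof.* Fix the algorithm's random bits. Let $\sigma_j$ be the first round that hits a key of index at least $j$. Put $\sigma_j=\infty$ if there is none, and $\sigma_0=1$.

*A truncated run.* Fix $j$. Condition on everything except gadget $j$ and $b_j,\dots,b_T$. In the truncated run, queries are answered with

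$$
\alpha_l=0\ \text{ and }\ W_2(r_l)=0\quad(l\ge j),\qquad 1-\chi(40X_j')=0 .
$$

This run stops before gadget $j$ would be touched more than $H/2$ times. Let $\sigma$ be its first hit of key $j-1$, with $\sigma=1$ when $j=1$.

The truncated run does not depend on $b_j,\dots,b_T$. The balls of radius $4$ around the points $9e_b$ are disjoint. So it hits one of these keys with probability at most $RT/Q\le\eta$.

The run sees gadget $j$ only through queries to its links and through $a_0$. It sees $a_0$ no earlier than the answer to round $\sigma$.

*One link per round.* For $0\le i<s$, let $\mathcal A_i$ be the event that the left queries to link $i+1$ through round $\sigma+i$ are light. Let $\mathcal A_s$ be the event that every query through round $\sigma+s$ has $|X_j'|\le1/40$. Write $\Pr_i$ for the law of the truncated run when links $1,\dots,i$ are planted and the others are standard Gaussian.

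We use two bounds for queries that are independent of the indices concerned.

- The squared projection of $\omega_{i+1}$ onto the span of at most $H$ such left queries has mean at most $H/Q$. So lightness fails with probability at most $Hp^4/Q\le\eta$.
- A vector of norm at most $6$ has at most $240^2$ coordinates above $1/40$ in absolute value. So $\mathcal A_s$ fails with probability at most $240^2R/Q\le\eta$.

Under $\Pr_0$, the queries through round $\sigma$ are independent of $(a_0,a_1)$. Under $\Pr_{i-1}$, the whole run is independent of $a_i,\dots,a_s$. Hence

$$
\Pr\nolimits_0(\mathcal A_0^c)\le\eta,\qquad \Pr\nolimits_{i-1}(\mathcal A_i^c)\le\eta\quad(1\le i\le s).
$$

Now condition on all indices and on all links except link $i$. The event $\mathcal A_{i-1}\cap\mathcal A_i$ is determined by the answers through round $\sigma+i-1$. On this event, the left queries to link $i$ in those rounds are light. Lemma 5 therefore gives

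$$
\Pr\nolimits_i(\mathcal A_i)\ge\Pr\nolimits_{i-1}(\mathcal A_{i-1}\cap\mathcal A_i)-4\eta\ge\Pr\nolimits_{i-1}(\mathcal A_{i-1})-5\eta .
$$

The true law is $\Pr_s$, and we obtain $\Pr_s(\mathcal A_s)\ge1-6s\eta$.

The true and truncated answers agree as long as $|X_j'|\le1/40$ and no key of index at least $j$ is hit. So the following holds, except with probability $7s\eta$:

> If the true run touches gadget $j$ at most $H/2$ times and $\sigma_j\le R$, then $\sigma_j>\sigma_{j-1}+s$.

*Summing over gadgets.* Since $7sT\eta=o(1)$, this statement holds for all $j$ with probability $1-o(1)$. Each round touches at most $2k$ gadgets. So at most $4kR/H=4R/s$ gadgets are touched more than $H/2$ times. If $\sigma_T\le R$, then $R\ge s(T-4R/s)$. This contradicts $R\le sT/6$. ∎

**Proof of Theorem 2.** Replace each loss $g^m(x)$ by $a\,g^m(x/b)$, where

$$
a=\frac{C_0\epsilon^2}{\epsilon_0^2L},\qquad b=\frac{C_0\epsilon}{\epsilon_0L}.
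$$

Take the largest perfect square $s$ with $C_0s^{11/4}\le\epsilon_0K$, and set

$$
T=\big\lfloor\min\{K_0^2,\ \epsilon_0^2N/C_0^2\}\big\rfloor .
$$

Since $C\le N\le K^2$, we have $s=\Theta(K^{4/11})$ and $T=\Theta(N)$. Both $M$ and $d$ are polynomial in $K$.

With probability $1-o(1)$, every gadget satisfies Lemma 6. On that event, Lemma 7(a) gives Assumptions 1–3.

Suppose also that the output $x$ is $\epsilon$-stationary. Then the unscaled objective has a subgradient of norm at most $\epsilon_0$ at $\hat x/b$. Moreover, $\|x-\hat x\|/b\le1$. By Lemma 7(b), $x/b$ hits key $T$.

Count the output as one more query. By Lemma 8, an algorithm with at most $sT/6-1$ rounds hits this key with probability $o(1)$. Averaging over the instances that satisfy Lemma 6 gives a fixed instance on which it succeeds with probability at most $1/10$. Since $sT=\Theta(NK^{4/11})$, the theorem follows. ∎
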